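# Stein's Covariance Estimator without Normality: Exact Domination for $p\le 3$ and for Concentrated Scatter Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the real $p\times p$ matrix $S$ be distributed as $\Sigma^{1/2}W\Sigma^{1/2}$, where the law of $W$ is orthogonally invariant. We compare Stein's orthogonally equivariant estimator of $\Sigma$ with the James–Stein triangular estimator having the same nondecreasing weights. Under the entropy loss, the first has no greater risk at any $\Sigma$ in two cases: when $p\le3$ and the risks are finite, and in every dimension when $W$ satisfies a concentration condition. For independent elliptical observations with sub-Gaussian tails and a small ball bound, this condition holds as soon as $n\ge Cp$, with $C$ independent of $p$. With the optimal weights, Stein's estimator is then exactly minimax among the estimators based on $S$. For fixed $p$ and under moment conditions, it is also minimax in this sense for all large $n$ under any given smooth invariant loss with a nondegenerate minimum and polynomial growth.

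Key words: minimax, orthogonally equivariant, elliptical distribution, invariant loss, Sudakov–Fernique inequality.

## 1. Introduction.

We study the estimation of a positive definite $p\times p$ matrix $\Sigma$, $p\ge2$, from a positive definite statistic $S$ such that

$$S\sim\Sigma^{1/2}W\Sigma^{1/2},\qquad k^tWk\sim W\ \text{ for every orthogonal }k.\tag{1.1}$$

The law of $W$ does not depend on $\Sigma$. Expression (1.1) holds for a Wishart matrix, for the sample covariance matrix of independent elliptical observations, and for any affine equivariant scatter matrix computed from such observations. The loss is $\mathcal L(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$, where $\mathcal L$ is invariant under orthogonal conjugation, and the risk is denoted $\mathcal R(\Sigma,\hat\Sigma)$. The main example is the entropy loss $\mathcal L(M)=\operatorname{tr}M-\log\det M-p$.

Write $S=TT^t=RLR^t$, where $T$ is lower triangular with positive diagonal, $R$ is orthogonal and $L=\operatorname{diag}(\ell_i)$ with $\ell_1\ge\dots\ge\ell_p$. In case of ties any measurable choice of $R$ may be used. For $D=\operatorname{diag}(d_i)$ with $d_i>0$ let

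$$\hat\Sigma_T^D=TDT^t,\qquad \hat\Sigma^D=RDLR^t.\tag{1.2}$$

We call $D$ ordered if $d_1\le\dots\le d_p$.

For a Wishart matrix and the entropy loss, $\hat\Sigma^D_T$ is minimax when $d_i=(n+p+1-2i)^{-1}$ (James and Stein 1961), but it depends on the coordinate system. Its average over the orthogonal group removes this defect (Sharma and Krishnamoorthy 1983, Takemura 1984), at the price of an integral which is hard to evaluate. Stein proposed the simpler estimator $\hat\Sigma^D$, and Dey and Srinivasan (1985) proved that it dominates $\hat\Sigma_T^D$. For $p=2$, Perron (1990) constructed families of minimax estimators which contain the average and have $\hat\Sigma^D$ as a limiting case. He also determined which of them are monotonic, that is, preserve the order of the roots. Krishnamoorthy and Gupta (1989) conjectured that the passage from $\hat\Sigma_T^D$ to $\hat\Sigma^D$ preserves minimaxity for other losses. Perron (1997) gave counterexamples to the unrestricted conjecture and proved special cases (see also Sheena 2003).

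The proofs of Dey and Srinivasan and of Perron (1990) rest on Stein's unbiased estimator of the risk, which is tied to the distribution and to the loss. Kubokawa and Srivastava (1999) extended this technique to the case where the whole data matrix is elliptically contoured. In their model the observations are independent only if they are normal.

Our purpose is to prove domination without an unbiased estimator of the risk. Throughout, "minimax" means minimax among the estimators which are functions of $S$. The results are as follows.

1. For $p\le3$, the entropy loss and every model (1.1) with finite risk, $\hat\Sigma^D$ is at least as good as $\hat\Sigma_T^D$ for every ordered $D$. With the optimal $D$ it is minimax (Theorem 3.2).
2. The same holds in every dimension, with strict improvement for nonscalar $D$, under a concentration condition on $W$ (Theorem 4.1). For independent sub-Gaussian elliptical observations satisfying a small ball bound, $n\ge Cp$ suffices (Corollary 4.1).
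3. For fixed $p$, a fixed regular loss and under moment conditions, $\hat\Sigma^D$ with the optimal $D$ is minimax for all large $n$ (Theorem 5.1). The loss need not be convex. In particular, the conjecture of Krishnamoorthy and Gupta holds in large samples for each such loss.
4. For $p=2$ the domination is stochastic, in every model (1.1) and for every loss which is nondecreasing in the trace at fixed determinant. It is shared by a monotonic version of $\hat\Sigma^D$ (Theorem 3.1).

Each of these is an exact inequality, valid for all $\Sigma$ simultaneously. We do not know whether the concentration condition can be removed when $p\ge4$, and we do not compute the constant $C$.

In section 2 the sample eigenspaces are described as maximizers of a random function on a Grassmannian. Section 3 treats the extreme roots by a maximum principle. In sections 4 and 5 the risk difference is bounded below by a difference of two expected maxima, and these are compared by an inequality of Sudakov–Fernique type.

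## 2. Properties of the sample eigenspaces.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Let

$$B^\circ=B-p^{-1}(\operatorname{tr}B)I,\qquad \Omega=W^{-1},\qquad N=\max(\|W\|,\|\Omega\|),$$

and let $T_W$ be the lower triangular factor of $W$.

For $\Psi$ positive definite, $T\Psi T^t$ has constant risk $\rho(\Psi)=E\mathcal L(T_W\Psi T_W^t)$. The triangular group is solvable and acts simply transitively on the positive definite matrices. Hence the Hunt–Stein argument (Kiefer 1957) gives, for every estimator based on $S$ and every $c>0$,

$$\sup_\Sigma\mathcal R(\Sigma,\hat\Sigma)\ge\inf_\Psi E\min\{c,\mathcal L(T_W\Psi T_W^t)\}.\tag{2.1}$$

Suppose $\mathcal L$ is continuous and, for large $c$, this infimum can be restricted to a fixed compact set. Letting $c\to\infty$ then shows that the minimax risk is $\min\rho$.

This applies to the entropy loss when $E\mathcal L(W)<\infty$, because its level sets are compact. By sign changes $E(T_W^tT_W)$ is diagonal, so the minimizer of $\rho$ is

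$$D_0=\operatorname{diag}(1/\nu_i),\qquad \nu_i=E(T_W^tT_W)_{ii}.\tag{2.2}$$

To compare the two estimators in (1.2) we may assume $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_1\ge\dots\ge\sigma_p$, and $S=\Sigma^{1/2}W\Sigma^{1/2}$. For $1\le j<p$ put $m=p-j$ and

$$x_j=\sigma_{m+1}/\sigma_m,\qquad U_j=\operatorname{span}(e_{m+1},\dots,e_p),\qquad X_j=\Sigma^{-1/2}RU_j,$$

where the $e_i$ are the coordinate vectors. A $j$-dimensional subspace is represented by a $p\times j$ matrix $Y$ with orthonormal columns, and $P_Y=YY^t$. Define

$$f(Y)=\log\det(Y^t\Omega Y),\qquad h(Y)=\log\frac{\det(Y^t\Sigma Y)}{\sigma_{m+1}\cdots\sigma_p},$$

$$g(Y)=Y(Y^t\Omega Y)^{-1}Y^t,\qquad \tau(Y)=\operatorname{tr}g(Y).$$

The function $h$ is not random, and $h\ge0=h(U_j)$. For a flag $\mathbf Y=(Y_1\subset\dots\subset Y_{p-1})$ let

$$M(\mathbf Y)=d_1W+\sum_{j=1}^{p-1}b_j\,g(Y_j),\qquad b_j=d_{p-j+1}-d_{p-j}.$$

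**Lemma 2.1.**

(a) $X_j$ maximizes $f-h$ over the subspaces of dimension $j$.

(b) $\Sigma^{-1/2}\hat\Sigma^D\Sigma^{-1/2}=M(\mathbf X)$ and $\Sigma^{-1/2}\hat\Sigma_T^D\Sigma^{-1/2}=M(\mathbf U)$.

(c) $\|g(X_j)-g(U_j)\|\le x_jN^3$.

**Proof.** The vectors $y_i=\ell_i^{1/2}\Sigma^{-1/2}Re_i$ satisfy $y_i^t\Omega y_l=\delta_{il}$ and $\Sigma y_i=\ell_i\Omega y_i$, and the last $j$ of them span $X_j$. In this basis $\Omega$ becomes $I$ and $\Sigma$ becomes $L$, so (a) follows from interlacing.

We have $g(X_j)=\sum_{i>m}y_iy_i^t$ and $\Sigma^{-1/2}\hat\Sigma^D\Sigma^{-1/2}=\sum d_iy_iy_i^t$. This gives the first half of (b). The columns of $T_W=\Sigma^{-1/2}T$ are also orthonormal for $\Omega$, and the last $j$ of them span $U_j$. This gives the second half.

For (c), let $y=\sum_{i>m}c_iy_i$ with $\sum c_i^2=1$. Since $\ell_{m+1}\le\sigma_{m+1}\|W\|$, we get $|\Sigma y|\le\sigma_{m+1}\|W\|\|\Omega\|^{1/2}$. The first $m$ coordinates of $y$ therefore have norm at most $x_j\|W\|\|\Omega\|^{1/2}$. So every unit vector of $\Omega^{1/2}X_j$ is within $x_jN^2$ of $\Omega^{1/2}U_j$, and the orthogonal projections on these two spaces differ by at most $x_jN^2$ in norm. Finally, $g(Y)=W^{1/2}\Pi W^{1/2}$, where $\Pi$ is the orthogonal projection on $\Omega^{1/2}Y$. QED.

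The two estimators have the same determinant. Under the entropy loss we therefore have

$$\mathcal R(\Sigma,\hat\Sigma_T^D)-\mathcal R(\Sigma,\hat\Sigma^D)=\sum_{j=1}^{p-1}b_j\Delta_j,\qquad\Delta_j=E\{\tau(U_j)-\tau(X_j)\}.\tag{2.3}$$

## 3. Properties of $\hat\Sigma^D$ in every model.

**Proposition 3.1.** We have $\tau(X_1)\le\tau(U_1)$ for every value of $W$.

**Proof.** By Lemma 2.1(a), $f(X_1)\ge f(U_1)+h(X_1)\ge f(U_1)$. For lines, $\tau=e^{-f}$. QED.

For $p=2$ let $\tilde\Sigma^D=\hat\Sigma^D$ if $d_1\ell_1\ge d_2\ell_2$, and let $\tilde\Sigma^D=\varphi I$ with $\varphi=(d_1d_2\ell_1\ell_2)^{1/2}$ otherwise. This estimator is monotonic.

**Theorem 3.1.** (stochastic domination). Let $p=2$ and let $D$ be ordered. Suppose $\mathcal L(M)$ is nondecreasing in $\operatorname{tr}M$ when $\det M$ is fixed. Then, in every model (1.1) and for every $\Sigma$, the losses of $\hat\Sigma^D$ and $\tilde\Sigma^D$ are stochastically no larger than the loss of $\hat\Sigma_T^D$.

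**Proof.** The law of the loss of $\hat\Sigma^D_T$ does not depend on $\Sigma$, so we may use the coordinates of section 2. The three estimators have the same determinant, and Proposition 3.1 gives $\operatorname{tr}M(\mathbf X)\le\operatorname{tr}M(\mathbf U)$.

If $d_1\ell_1<d_2\ell_2$, the smaller root of $M(\mathbf U)$ is at most $M(\mathbf U)_{11}=d_1S_{11}/\sigma_1\le\varphi/\sigma_1$. This is the smaller root of $\varphi\Sigma^{-1}$. Since the determinants agree, $\operatorname{tr}(\varphi\Sigma^{-1})\le\operatorname{tr}M(\mathbf U)$. QED.

For the largest root we use the ultrahyperbolic operators of John (1938). For a smooth function $G$ of a positive definite matrix and $a\ne b$, let

$$J_{ab}G=\nabla^2G(E_{aa},E_{bb})-\nabla^2G(E_{ab},E_{ab}),\qquad E_{ab}=(e_ae_b^t+e_be_a^t)/2.$$

**Lemma 3.1.** Let $G$ be smooth, orthogonally invariant and homogeneous of degree zero. If $J_{ab}G\le0$ for all $a\ne b$, then $\operatorname{tr}(W^2\nabla G(W))\ge0$.

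**Proof.** Take $W=\operatorname{diag}(w_a)$ with $w_1\ge\dots\ge w_p$. Put $q_a=w_a\partial_aG$ and $Q_l=q_1+\dots+q_l$, so that $Q_0=Q_p=0$. Since

$$\operatorname{tr}(W^2\nabla G)=\sum_{l<p}(w_l-w_{l+1})Q_l,$$

it suffices to show that $Q_l\ge0$. If $w_a>w_b$, invariance gives $\nabla^2G(E_{ab},E_{ab})=(\partial_aG-\partial_bG)/\{2(w_a-w_b)\}$. The assumption then reads

$$w_b\partial_bq_a\le\frac{w_bq_a-w_aq_b}{2(w_a-w_b)}.\tag{3.1}$$

Fix $c>0$ and suppose that the minimum of $Q_l(w)$, over all $l$ and the compact set $1=w_1\ge\dots\ge w_p\ge c$, is negative. At a minimizing $w$ take the largest minimizing $l$. Then $q_l\le0<q_{l+1}$, so $w_l>w_{l+1}$ by symmetry.

Multiply $w_{l+1},\dots,w_p$ by $e^t$. For small $t>0$ we stay in the compact set. By (3.1), twice the derivative of $Q_l$ at $t=0$ is at most

$$\sum_{a\le l}\alpha_aq_a-\sum_{b>l}\beta_bq_b,\qquad \alpha_a=\sum_{b>l}\frac{w_b}{w_a-w_b},\quad\beta_b=\sum_{a\le l}\frac{w_a}{w_a-w_b}.$$

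The $\alpha_a$ are positive and nondecreasing, and the $\beta_b$ are positive and nonincreasing. With $\beta_{p+1}=0$, summation by parts turns this expression into

$$\alpha_1Q_l+\sum_{a=2}^l(\alpha_a-\alpha_{a-1})(Q_l-Q_{a-1})+\sum_{b>l}(\beta_b-\beta_{b+1})(Q_l-Q_b)<0.$$

This contradicts minimality. QED.

**Proposition 3.2.** In every model (1.1) with $E\operatorname{tr}W<\infty$ we have $\Delta_{p-1}\ge0$.

**Proof.** Let the hyperplane $Y$ have unit normal $y$. Then $\tau(Y)=\operatorname{tr}W-y^tW^2y/y^tWy$, and $f(Y)-h(Y)$ equals $\log(y^tWy/y^t\Sigma^{-1}y)$ up to a term free of $y$. For $\mu>0$ let

$$F_\mu(W)=\mu^{-1}\log\int(y^tWy/y^t\Sigma^{-1}y)^\mu\,dy,$$

where $dy$ is the uniform probability on the sphere. Put $\gamma=yy^t/y^tWy$, and let a bar denote the mean under the normalized integrand. Differentiation gives

$$\nabla^2F_\mu(A,B)=(\mu-1)\overline{\operatorname{tr}(\gamma A)\operatorname{tr}(\gamma B)}-\mu\operatorname{tr}(\bar\gamma A)\operatorname{tr}(\bar\gamma B).$$

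As $\gamma$ has rank one, $J_{ab}F_\mu=-\mu(\bar\gamma_{aa}\bar\gamma_{bb}-\bar\gamma_{ab}^2)\le0$ in every orthonormal basis. Likewise $J_{ab}\log(y^tWy)=0$. Lemma 3.1 therefore applies to the Haar average

$$G_\mu(W)=\int\{F_\mu(k^tWk)-\log(k^tWk)_{11}\}\,dk.$$

Let $W_t=(\Omega+tI)^{-1}$. Its derivative in $t$ is $-W_t^2$, so $G_\mu(W_t)\le G_\mu(W)$ for $t>0$.

As $\mu\to\infty$, $F_\mu$ increases to the maximum over $y$ of $\log(y^tWy/y^t\Sigma^{-1}y)$. The normal $y_*$ of $X_{p-1}$ attains this maximum at $W$ and gives a lower bound for it at $W_t$. Conditionally on the roots of $W$ we obtain

$$E\log\frac{y_*^tW_ty_*}{y_*^tWy_*}\le E\log\frac{(W_t)_{11}}{W_{11}}.$$

Dividing by $t$ and letting $t\downarrow0$ gives $E(y_*^tW^2y_*/y_*^tWy_*)\ge E\{(W^2)_{11}/W_{11}\}$. Since $e_1$ is the normal of $U_{p-1}$, this is the assertion. QED.

**Proposition 3.3.** In every model (1.1) with $E\operatorname{tr}W<\infty$, the matrix $D_0$ is ordered. It is not scalar unless $W$ is almost surely scalar.

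**Proof.** The Schur complement of the first $i-1$ coordinates in $W$ has an orthogonally invariant law, and its triangular factor is the lower right block of $T_W$. So it suffices to prove $\nu_1\ge\nu_2$.

Let $W_{[l]}$ be the leading $l\times l$ block of $W$. The derivative of $\log\det W_{[l]}$ in the direction $W^2$ is $\sum_{i\le l}(T_W^tT_W)_{ii}$. Hence $\nu_1-\nu_2=E\operatorname{tr}(W^2\nabla G(W))$ for

$$G(W)=\int\{2\log(k^tWk)_{11}-\log\det(k^tWk)_{[2]}\}\,dk.$$

With $\gamma=Y(Y^tWY)^{-1}Y^t$ we have $J_{ab}\log\det(Y^tWY)=(\gamma_{aa}\gamma_{bb}-\gamma_{ab}^2)/2$. This is nonnegative, and it is zero when $Y$ is a line. Thus $J_{ab}G\le0$ and Lemma 3.1 applies.

Finally, $\nu_1=EW_{11}+(p-1)E(W_{12}^2/W_{11})$, while $\nu_p\le EW_{pp}=EW_{11}$. QED.

**Theorem 3.2.** (minimax property for $p\le3$). Consider the entropy loss and any model (1.1) with $p\le3$ and $E\mathcal L(W)<\infty$. Then $\mathcal R(\Sigma,\hat\Sigma^D)\le\mathcal R(\Sigma,\hat\Sigma_T^D)$ for every $\Sigma$ and every ordered $D$, and $\hat\Sigma^{D_0}$ is minimax.

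**Proof.** Combine expressions (2.2) and (2.3) with Propositions 3.1, 3.2 and 3.3. QED.

## 4. Properties of $\hat\Sigma^D$ in every dimension.

For $\varepsilon>0$ let $\mathcal A$ be the event $\|W-I\|\le\varepsilon$. Consider the conditions

$$E\big(\|W^\circ\|_1;\mathcal A\big)\ge p\,\varepsilon^{3/2},\tag{4.1}$$

$$E\big(N^3;\mathcal A^c\big)\le\varepsilon^4/p^2.\tag{4.2}$$

The second says that $W$ is concentrated near $I$. The first says that the typical spread of its roots is not much smaller than the radius of concentration. A constant factor in $W$ can be absorbed in $D$.

Fix $j$ and write $x=x_j$, $X=X_j$, $U=U_j$. Conditionally on its roots, $W=k^t\Lambda k$ with $k$ uniform on $SO(p)$. We denote this conditional expectation by $E_k$. For a random function $F(Y)$ which depends only on $\Lambda$ and $kY$, such as $f$ or $\tau$, let

$$V(F)=E_k\max_Y\{F(Y)-h(Y)\}-E_kF(U).$$

The functional $V$ is convex and nonnegative. It vanishes at $0$ and is unchanged when a constant is added to $F$. Since $X$ maximizes $f-h$ and is one of the competitors for $r-h$, we have for every such function $r$

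$$E_k\{(f-r)(X)-(f-r)(U)\}\ge V(f)-V(r).\tag{4.3}$$

We shall take $r=f+\tau$. Then $f$ is of the first order in $W-I$, whereas $r$ is of the second order. The difficulty is to deduce $V(r)<V(f)$ uniformly in $h$ and $p$.

The next lemma is a Sudakov–Fernique inequality with a drift (cf. Vitale 2000). Its proof uses the smooth maximum as in Chatterjee (2005). A general comparison for sub-Gaussian processes is given by van Handel (2025). Let $\Gamma$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm.

**Lemma 4.1.** Let $\mathcal O$ be the orbit under $SO(p)$ of a symmetric matrix $A_0$ with $\|A_0\|\le1$, and let $h$ be any continuous function on $\mathcal O$. Let $r$ be of class $C^2$ on $\{A=A^t:\|A\|\le1\}$, with

$$\|\nabla r\|\le\eta,\qquad|\nabla^2r(B,B')|\le\eta\|B\|_2\|B'\|_2.$$

Then, for an absolute constant $C_0$,

$$E_k\max_{A\in\mathcal O}\{r(kAk^t)-h(A)\}-E_kr(kA_0k^t)\le E\max_{A\in\mathcal O}\{C_0\eta p^{-1/2}\operatorname{tr}(\Gamma A)-h(A)\}.$$

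**Proof.** By continuity we may replace $\mathcal O$ by finitely many points $A_\alpha$. The functions $F_\alpha(k)=r(kA_\alpha k^t)$ have a common mean, which we take to be zero.

For $K$ skew, the derivative of $r(A)$ under conjugation by $e^{tK}$ is $\operatorname{tr}(K[A,\nabla r(A)])$. The map $A\mapsto[A,\nabla r(A)]$ is $4\eta$-Lipschitz for the Frobenius norm. Hence $|\nabla(F_\alpha-F_\beta)|\le4\eta\|A_\alpha-A_\beta\|_2$ on $SO(p)$ with the Frobenius metric.

Let $k_t$ be a stationary Brownian motion on $SO(p)$, with semigroup $\mathcal P_t$. There are absolute constants $C,c>0$ such that

$$\sup|\nabla\mathcal P_tF|\le Ce^{-cpt}\sup|\nabla F|.$$

For $p\ge3$ this is the Bakry–Émery gradient bound, the Ricci curvature being $(p-2)/4$ (Bakry, Gentil and Ledoux 2014, Meckes 2019). For $p=2$ the group is a circle. There $F'$ has mean zero and the heat kernel converges exponentially fast, which gives the same bound.

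Put $a(t)=4C\eta e^{-cpt}$ and fix $t_0$. The martingales $Z_\alpha(t)=\mathcal P_{t_0-t}F_\alpha(k_t)$ satisfy

$$d\langle Z_\alpha-Z_\beta\rangle\le a(t_0-t)^2\|A_\alpha-A_\beta\|_2^2\,dt.$$

For $\mu>0$ define

$$H(z,y)=\mu^{-1}E\log\sum_\alpha\exp\big(\mu\{y_\alpha+z^{1/2}\operatorname{tr}(\Gamma A_\alpha)-h(A_\alpha)\}\big).$$

The Hessian $(H_{\alpha\beta})$ in $y$ has zero row sums and nonpositive entries off the diagonal. Gaussian integration by parts gives $\partial_zH=-\frac14\sum H_{\alpha\beta}\|A_\alpha-A_\beta\|_2^2$. With $z(t)=\int_0^{t_0-t}a^2$, Itô's formula shows that the drift of $H(z(t),Z(t))$ is

$$\tfrac14\sum_{\alpha\ne\beta}H_{\alpha\beta}\big\{a(t_0-t)^2\|A_\alpha-A_\beta\|_2^2\,dt-d\langle Z_\alpha-Z_\beta\rangle\big\}\le0.$$

Therefore $EH(0,F(k))\le EH(z(0),Z(0))$. As $t_0\to\infty$, $Z(0)\to0$ uniformly and $z(0)\to C_0^2\eta^2/p$ for an absolute constant $C_0$. Finally let $\mu\to\infty$. QED.

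We next study $V$ on linear functions. For $B$ symmetric let $v(B)$ be the value of $V$ at $Y\mapsto\operatorname{tr}(k^tBkP_Y)$. Let $B_0$ be diagonal with $\lfloor p/2\rfloor$ entries $1$, as many entries $-1$, and one zero if $p$ is odd. For $s\ge0$ put $u(s)=v(sB_0)$. The function $u$ is convex and nondecreasing, and $u(0)=0$.

**Lemma 4.2.**

(a) $u(\|B^\circ\|_1/(2p))\le v(B)\le u(\|B^\circ\|)$.

(b) $u(s)\ge xs^2/(24p)$ for $s\le1$.

(c) $u(s)\le2xe^{2sp}$ for all $s\ge 0$.

**Proof.** (a) The function $v$ is convex and orthogonally invariant, and $v(B)=v(B^\circ)$. So it is monotone for the majorization of the roots of $B^\circ$. The sum of the $l$ largest roots of $B^\circ$ is concave in $l$, vanishes at $0$ and $p$, and has maximum $\|B^\circ\|_1/2$. It lies between $\min(l,p-l)\|B^\circ\|_1/(2p)$ and $\min(l,p-l)\|B^\circ\|$. For $B_0$ this sum is $\min(l,p-l)$.

(b) Let $B=sk^tB_0k$, $\beta=B_{m,m+1}$ and $\theta=x\beta/6$. Obtain $Y$ from $U$ by replacing $e_{m+1}$ with $e_{m+1}\cos\theta+e_m\sin\theta$. Then $h(Y)\le\theta^2/x$ and

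$$\operatorname{tr}B(P_Y-P_U)\ge\beta\sin2\theta-2\theta^2\ge\beta\theta-2\theta^2.$$

The difference is at least $\beta\theta-3\theta^2/x=x\beta^2/12$. Moreover $E_k\beta^2=s^2\operatorname{tr}B_0^2/\{(p-1)(p+2)\}\ge s^2/(2p)$.

(c) Let $y=\sum_{a\le m}(P_Y)_{aa}=\|P_Y-P_U\|_2^2/2\le p/2$. With the same $B$,

$$\operatorname{tr}B(P_Y-P_U)\le s(2py)^{1/2}\le sp.$$

This settles the case $x>1/2$, so let $x\le1/2$. The squared $j\times j$ minors of $Y$ form a probability on the index sets of size $j$. Under it, the number $i$ of indices not exceeding $m$ has mean $y$. By the Cauchy–Binet formula, $e^{h(Y)}$ is at least the mean of $x^{-i}$. Since $x^{-i}\ge1+i/(2x)$, we get $h(Y)\ge\log\{1+y/(2x)\}$.

If $\operatorname{tr}B(P_Y-P_U)-h(Y)$ is positive, then $1+y/(2x)\le e^{sp}$, and so $h(Y)\ge ye^{-sp}/(2x)$. The difference is then at most

$$s(2py)^{1/2}-ye^{-sp}/(2x)\le xs^2pe^{sp}\le xe^{2sp}.\qquad\text{QED.}$$

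From now on let $s=\varepsilon^{3/2}/8$ and $\zeta=\|\Gamma\|/\sqrt p$.

**Lemma 4.3.** For every $C_1>0$ there is $\varepsilon_1>0$, depending on $C_1$ only, such that $Eu(C_1\varepsilon^2\zeta)\le u(s)/4$ for $\varepsilon\le\varepsilon_1$.

**Proof.** The largest root of $\Gamma$ has mean at most $(2p)^{1/2}$. By Gaussian concentration, $P(\zeta>t)\le2e^{-pt^2/8}$ for $t\ge4$.

Take $t=s/(8C_1\varepsilon^2)=\varepsilon^{-1/2}/(64C_1)$. On $\{\zeta\le t\}$ convexity gives $u(C_1\varepsilon^2\zeta)\le u(s)/8$. For small $\varepsilon$ we have $t\ge32$ and $2C_1\varepsilon^2\le1$. By Lemma 4.2(c), the event $\{\zeta>t\}$ then contributes at most

$$2xE\big(e^{p\zeta^2/32};\zeta>t\big)\le6xe^{-pt^2/16}.$$

For small $\varepsilon$, uniformly in $p$, this is at most $xs^2/(192p)$. By Lemma 4.2(b) it is at most $u(s)/8$. QED.

**Lemma 4.4.** If $\varepsilon$ is below an absolute constant and (4.1) holds, then

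$$E\big(V(f);\mathcal A\big)\ge\tfrac74u(s),\qquad V(f+\tau)\le\tfrac14u(s)\ \text{ on }\mathcal A.$$

**Proof.** On $\mathcal A$ let $B=\Omega-I$, so that $\|B\|\le2\varepsilon\le1/4$. We have

$$f(Y)=\sum_{l\ge1}\frac{(-1)^{l-1}}l\operatorname{tr}(BP_Y)^l,\qquad\tau(Y)=j+\sum_{l\ge1}(-1)^l\operatorname{tr}(BP_Y)^l.$$

Up to constants, both $f+\tau$ and $r_1=\operatorname{tr}(BP_Y)-f$ have the form $\sum_{l\ge2}c_l\operatorname{tr}(BP_Y)^l$ with $|c_l|\le1$. Replace $P_Y$ by any symmetric matrix of norm at most one. The resulting functions satisfy the bounds of Lemma 4.1 with

$$\eta=\sum_{l\ge2}l(l-1)(2\varepsilon)^l\le20\varepsilon^2.$$

As $\Gamma$ is centered and orthogonally invariant, the right side of Lemma 4.1 is $Ev(C_0\eta p^{-1/2}\Gamma)$. By Lemmas 4.2(a) and 4.3, both $V(f+\tau)$ and $V(r_1)$ are at most $Eu(40C_0\varepsilon^2\zeta)\le u(s)/4$.

Convexity gives $2v(B/2)\le V(f)+V(r_1)$. Hence, on $\mathcal A$,

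$$V(f)\ge2u\big(\|\Omega^\circ\|_1/(4p)\big)-u(s)/4.$$

Since $\|\Omega+W-2I\|\le2\varepsilon^2$, we have $\|\Omega^\circ\|_1\ge\|W^\circ\|_1-4p\varepsilon^2$. By (4.1), $E(\|\Omega^\circ\|_1/(4p);\mathcal A)\ge s$ for $\varepsilon\le1/64$. Jensen's inequality and $u(0)=0$ complete the proof. QED.

**Theorem 4.1.** (minimax property in every dimension). There is an absolute constant $\varepsilon_0>0$ with the following property. Consider the entropy loss and a model (1.1) satisfying (4.1) and (4.2) for some $\varepsilon\le\varepsilon_0$. Then

$$\mathcal R(\Sigma,\hat\Sigma^D)<\mathcal R(\Sigma,\hat\Sigma_T^D)$$

for every $\Sigma$ and every ordered $D$ which is not scalar. In particular $\hat\Sigma^{D_0}$ is minimax.

**Proof.** Apply (4.3) with $r=f+\tau$. By Lemmas 4.4 and 4.2(b), the contribution of $\mathcal A$ to $\Delta_j$ is at least

$$\tfrac32u(s)\ge\frac{x_j\varepsilon^3}{1024p}.$$

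By Lemma 2.1(c) and (4.2), the contribution of $\mathcal A^c$ is at most $px_jE(N^3;\mathcal A^c)\le x_j\varepsilon^4/p$ in absolute value. So $\Delta_j>0$ for every $j$ if $\varepsilon_0$ is small enough. The risks are finite by (4.2). The result follows from (2.2), (2.3) and Proposition 3.3. QED.

**Corollary 4.1.** Let $z_1,\dots,z_n$ be independent copies of a spherically distributed vector with covariance $I$, whose first coordinate $\xi$ satisfies

$$E\exp(\xi^2/K^2)\le2,\qquad P(|\xi|\le t)\le Kt\quad(t>0).\tag{4.4}$$

Let $S=n^{-1}\sum_i\Sigma^{1/2}z_iz_i^t\Sigma^{1/2}$. There is a constant $C(K)$ such that the conclusions of Theorem 4.1 hold whenever $n\ge C(K)p$.

**Proof.** Put $y=n/p$ and $\varepsilon=y^{-2/5}$. Below, $c$ and $C$ depend on $K$ only, and $y$ is large in terms of $K$. We use two known bounds:

- $P(\|W-I\|>t)\le2\exp\{-cn\min(t,t^2)\}$ for $t\ge Cy^{-1/2}$ (Vershynin 2018, Theorem 4.6.1);
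- $P(\|\Omega\|\ge1/t)\le(Ct)^{n/6}$ for $0<t<1$ and $n\ge6p$ (Mourtada 2022, Theorem 4).

They give $EN^6\le C$. By the Cauchy–Schwarz inequality,

$$E(N^3;\mathcal A^c)\le C\exp(-cpy^{1/5})\le\varepsilon^4/p^2.$$

This is (4.2).

Next, $E\|W^\circ\|_2^2=(1-1/p)E|z_1|^4/n\ge p/(2y)$, and the first bound gives $E\operatorname{tr}(W^\circ)^4\le Cp/y^2$. By Hölder's inequality,

$$E\|W^\circ\|_1\ge\frac{(E\|W^\circ\|_2^2)^{3/2}}{(E\operatorname{tr}(W^\circ)^4)^{1/2}}\ge cpy^{-1/2}.\tag{4.5}$$

The part due to $\mathcal A^c$ is at most $2pE(N;\mathcal A^c)\le p\varepsilon^4$. Since $\varepsilon^{3/2}=y^{-3/5}$, condition (4.1) follows. QED.

The constant $K$ can be taken independent of $p$ for the uniform distribution on an ellipsoid. The same is true for normal scale mixtures whose scale stays between two fixed positive bounds, such as contaminated normal distributions.

## 5. Properties of $\hat\Sigma^D$ under other losses.

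In this section $p$ is fixed, and constants may depend on $p$, the loss and the models. Call $\mathcal L$ regular if:

- it is smooth and nonnegative, with $\mathcal L(I)=0$ and a positive definite Hessian at $I$;
- it is bounded away from zero outside each neighborhood of $I$;
- it and each of its derivatives are bounded by a polynomial in $\|M\|+\|M^{-1}\|$.

Examples are the entropy loss of $M$ or of $M^{-1}$, their sum, $\operatorname{tr}(M-I)^2$, $\operatorname{tr}(M^{-1}-I)^2$ and $\operatorname{tr}(\log M)^2$.

Consider a sequence of models (1.1), indexed by $n$, such that for every $q\ge1$, as $n\to\infty$,

$$EW=I,\qquad EN^q=O(1),\qquad E\|W-I\|^q=O(n^{-q/2}),\qquad\liminf nE\|W^\circ\|_2^2>0.\tag{5.1}$$

This covers the matrices of Corollary 4.1 whenever $\xi$ has all moments and satisfies the second half of (4.4), by Mourtada's bound and the Marcinkiewicz–Zygmund inequality. Put $\kappa_n=EW_{12}^2$, which is of exact order $1/n$.

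**Proposition 5.1.** Let $\mathcal L$ be regular and assume (5.1). For large $n$ the function $\rho$ has a unique minimizer $D_n$, which is diagonal, and $\hat\Sigma_T^{D_n}$ is minimax. Moreover $D_n=I+O(1/n)$ and $d_{i+1}-d_i=2\kappa_n+o(1/n)$.

**Proof.** By (5.1), $\rho\to\mathcal L$ in $C^2$ on compact sets. Outside a small neighborhood of $I$, $\rho$ and its truncations in (2.1) with $c\ge1$ stay bounded away from zero, because $T_W\to I$ in probability. Inside it, $\rho$ is uniformly strictly convex. This gives uniqueness and minimaxity. Sign changes show that the minimizer is diagonal.

By invariance, the Hessian of $\mathcal L$ at $I$ is the map $B\mapsto\alpha B+\beta(\operatorname{tr}B)I$ with $\alpha>0$. Let $\Xi(M)=M\nabla\mathcal L(M)$ and $G=T_W^tT_W$. Then $\nabla\rho(I)=E\Xi(G)$. The matrix $E\Xi(W)$ is scalar and of order $1/n$. The matrix $G-W$ has trace zero and is $O(\|W-I\|^2)$ near $I$. So

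$$E\{\Xi(G)-\Xi(W)\}=\alpha E(G-W)+O(n^{-3/2}).$$

Moreover,

$$E(G-W)_{ii}=\sum_{l>i}E(T_W)_{li}^2-\sum_{l<i}E(T_W)_{il}^2=(p+1-2i)\kappa_n+O(n^{-3/2}).$$

Thus $\nabla\rho(I)=O(1/n)$, whence $D_n-I=O(1/n)$ and

$$0=\nabla\rho(I)+\alpha(D_n-I)+\beta\operatorname{tr}(D_n-I)I+o(1/n).$$

Subtracting consecutive diagonal entries gives the result. QED.

**Theorem 5.1.** (minimax property for regular losses). Let $\mathcal L$ be regular and assume (5.1). There is $n_0$, not depending on $\Sigma$, such that for $n\ge n_0$ and every $\Sigma$

$$\mathcal R(\Sigma,\hat\Sigma^{D_n})<\mathcal R(\Sigma,\hat\Sigma_T^{D_n}).$$

In particular $\hat\Sigma^{D_n}$ is minimax for $n\ge n_0$.

**Proof.** Take $\varepsilon=n^{-2/5}$. By (5.1), each $E(N^q;\mathcal A^c)$ decreases faster than every power of $n$. Condition (4.1) holds for large $n$ by the argument of (4.5). Let $F(\mathbf Y)=\mathcal L(M(\mathbf Y))$. By Lemma 2.1(b) we must show that $E\{F(\mathbf U)-F(\mathbf X)\}>0$. We treat $\mathcal A$ and its complement separately.

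**(On $\mathcal A$).** The function $F$ is smooth in $(W,d_1,b,\mathbf Y)$ near $(W,d_1,b)=(I,1,0)$. It does not depend on $\mathbf Y$ when $b=0$, nor when $W=I$. At $d_1=1$ and $b=0$ its derivative in $b_j$ is $\operatorname{tr}\{\nabla\mathcal L(W)g(Y_j)\}$. The linear term of this derivative in $W-I$ is $\alpha\operatorname{tr}\{(W-I)P_{Y_j}\}+\beta j\operatorname{tr}(W-I)$. Taylor's formula in $W$ and $b$ therefore gives

$$F(\mathbf Y)=\text{const}+\alpha\sum_jb_j\operatorname{tr}\{(W-I)P_{Y_j}\}+O(\varepsilon^2/n),$$

where the remainder is measured in the $C^2$ norm on the flag manifold. In the same norm, $f(Y_j)=-\operatorname{tr}\{(W-I)P_{Y_j}\}+O(\varepsilon^2)$. Put $c_j=b_j/(2\kappa_n)$, which tends to one. Then

$$F=\text{const}-2\alpha\kappa_n(\tilde f-r),\qquad\tilde f(\mathbf Y)=\sum_jc_jf(Y_j),\qquad\|r\|_{C^2}\le C\varepsilon^2,$$

where the constant may be taken to depend on $W$ through $\Lambda$ only.

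Define $V$ on flags with the drift $\sum c_jh(Y_j)$, and write $V_j$ and $u_j$ for the objects of section 4. The maximizers $X_j$ are nested, so (4.3) holds for $\tilde f$, and $V(\tilde f)=\sum c_jV_j(f)$.

Identify a flag with the matrix $p^{-1}\sum P_{Y_j}$. These matrices form a fixed compact submanifold of the symmetric matrices, so $r$ has an extension whose $C^2$ norm is $O(\varepsilon^2)$. Apply Lemma 4.1, bound the maximum of the sum over $j$ by the sum of the maxima, and use Lemmas 4.2(a) and 4.3. For some $C_1$ free of $\Sigma$ and $n$, we get

$$V(r)\le\sum_jc_jEu_j(C_1\varepsilon^2\zeta)\le\tfrac14\sum_jc_ju_j(s).$$

By Lemmas 4.4 and 4.2(b),

$$E\{F(\mathbf U)-F(\mathbf X);\mathcal A\}\ge3\alpha\kappa_n\sum_jc_ju_j(s)\ge cn^{-1}\varepsilon^3\sum_jx_j.$$

**(On $\mathcal A^c$).** The segment joining $M(\mathbf U)$ and $M(\mathbf X)$ lies between $d_1W$ and $d_pW$. By Lemma 2.1(c) and the bound on $\nabla\mathcal L$, there is $q$ such that

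$$|F(\mathbf U)-F(\mathbf X)|\le Cn^{-1}N^q\sum_jx_j.$$

Since $E(N^q;\mathcal A^c)=o(\varepsilon^3)$, the first contribution prevails for large $n$, uniformly in $\Sigma$. QED.
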